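# BAS Can Climb: The Sharp Gaussian Noise Floor Between Adam and Signum

Claude

*Autonomous unpublished manuscript*

## Abstract

Block Adaptive Signum (BAS; Zhou et al., 2026) interpolates between Adam and Signum by giving each block of parameters one adaptive scale. Gaussian gradient noise biases neither Adam nor Signum. We ask whether this holds for the methods between them, and show that it does not. As soon as one block has two elements, **BAS can drive a smooth convex loss to infinity under additive Gaussian noise**. We determine the worst-case noise floor of **every partition** up to absolute constants. With fixed momentum in dimension $d$, the floor grows as $d^{1/6}$ for one block and as $\sqrt{d-N}$ for $N\ge2$ blocks, so refining a partition can make it worse. For the majority-vote variant, the floor vanishes once the number of agents reaches the order of the **cube root of the largest block size**, and this order is necessary. Exact gradient averaging never removes the floor. Finally, every block norm other than $\ell_1$ has the defect, and a centered $\ell_1$ scale removes it with no extra memory.

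## 1. Introduction

Adam (Kingma & Ba, 2015) and sign methods can fail with fixed hyperparameters, but the familiar stochastic counterexamples use skewed or bimodal noise (Reddi et al., 2018; Karimireddy et al., 2019). Symmetric unimodal noise is the standard setting in which such methods succeed (Bernstein et al., 2019).

Zhou et al. (2026) connect the two families. Their optimizer, BAS, multiplies the signs of the momentum by one Adam-like scale per block. It equals Adam when every block is a singleton, and becomes an adaptively scaled Signum when there is one block. They prove convergence to a neighborhood of stationarity under bounded variance. Their bound increases with the number of blocks and comes with no lower bound.

We ask: *when the noise is harmless for both Adam and Signum, is the neighborhood still there, and how does it depend on the partition?* Table 1 gives the answer.

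*Table 1.* **Worst-case floor of the Euclidean gradient norm under Gaussian noise.** Here $\sigma^2$ bounds the total variance, $\delta=1-\beta_1$, $P$ is the number of agents, and $d_{\max}$ is the largest block size. Conditions are in Sections 3 and 4.

| Method | Floor |
|---|---|
| Signum | $0$ |
| BAS, $N=1$ | $\Theta\big(\sigma\sqrt\delta\,(d-1)^{1/6}\big)$ |
| BAS, $2\le N<d$ | $\Theta\big(\sigma\sqrt\delta\,(d-N)^{1/4}+\sigma\delta\,(d-N)^{1/2}\big)$ |
| BAS, $N=d$ (Adam) | $0$ |
| BAS-MV, $P\le c\,d_{\max}^{1/3}$ | at least $\sigma\sqrt\delta$ |
| BAS-MV, $P\ge C\,d_{\max}^{1/3}$ | $0$ |
| Centered $\ell_1$ scale, any partition | $0$ |

We contribute three results.

- **The floor of every partition.** We prove matching upper and lower bounds in $d$, $N$, $\sigma$ and $\beta_1$. The upper bound covers nonconvex losses. The lower bound uses convex losses and Gaussian noise.
- **A threshold for voting.** BAS with majority vote, for which Zhou et al. give no convergence theorem, converges without bias once $P$ is of order $d_{\max}^{1/3}$, and can diverge below that order.
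- **Cause and repair.** The Frobenius, spectral and nuclear scales all fail. A centered $\ell_1$ scale does not.

**Paper Organization.** Section 2 defines the methods, Section 3 states the main theorems, and Section 4 examines the choice of norm. Appendix A discusses related works, and Appendix B contains the proofs.

## 2. The Method Under Study

### 2.1. Problem Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from gradients $g^t=\nabla f(x^t)+\zeta^t$.

**Notation.** The coordinates are partitioned into $N$ blocks of sizes $d_{\mathbf i}$. Bold subscripts index blocks and plain subscripts index elements. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{Sign}(0)=0$. Throughout, $0\le\beta_1\le\beta_2<1$ and $\epsilon,\sigma>0$. We put
$$\delta=1-\beta_1,\qquad \tau=\sigma\sqrt\delta .$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ may depend on everything except the horizon $T$.

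### 2.2. BAS and Its Descent Rate

As in the analysis of Zhou et al., we omit weight decay and bias correction. From $m^0=0$ and $v^0=0$, BAS computes
$$m^t=\beta_1m^{t-1}+(1-\beta_1)g^t,\qquad v^t_{\mathbf i}=\beta_2v^{t-1}_{\mathbf i}+(1-\beta_2)\|g^t_{\mathbf i}\|^2,$$
$$\alpha^t_{\mathbf i}=\frac{\|m^t_{\mathbf i}\|}{\sqrt{v^t_{\mathbf i}}+\epsilon},\qquad U^t_{\mathbf i}=\alpha^t_{\mathbf i}\,\mathrm{Sign}(m^t_{\mathbf i}),\qquad x^{t+1}=x^t-\eta_tU^t .$$
Signum takes $\alpha\equiv1$.

Suppose that the true gradient has equaled $\mu$ throughout an infinite past, and let $U$ be the resulting update. We call this the *frozen process*, and call
$$\Psi(\mu)=\mathbb E\langle\mu,U\rangle$$
the *descent rate*. It is a sum over blocks.

Under symmetric noise, each sign is correct at least half of the time. But the scale and the signs are computed from the same noise, so the scale can be large when many signs are wrong. In our main construction, a block of size $k$ has one element with gradient $B$. This element controls the scale and earns descent proportional to $B^2$. The other elements together lose an amount proportional to $\sqrt k\,\tau^3/B$. The two effects balance at $B\asymp k^{1/6}\tau$.

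*Remark 2.1 (Comparison with Adam-mini).* Sharing the second moment does not by itself cause ascent. Up to constant rescalings, Adam-mini (Zhang et al., 2025) uses $m_{\mathbf i}/(\sqrt{v_{\mathbf i}}+\epsilon)$. Expand its numerator over past gradients. Given the other gradients, each term is an odd monotone map $\phi$ of its own gradient. For centered Gaussian $\zeta$,
$$2\,\mathbb E\langle\mu,\phi(\mu+\zeta)\rangle=\mathbb E\langle\mu,\phi(\zeta+\mu)-\phi(\zeta-\mu)\rangle\ge0 .$$

### 2.3. The Majority-Vote Variant

In BAS-MV, each of $P$ agents keeps its own moments and scales. The update is
$$U^t_{\mathbf i}=\Big(\frac1P\sum_{l=1}^P\alpha^{t,l}_{\mathbf i}\Big)\,\mathrm{Sign}\Big(\sum_{l=1}^P\mathrm{Sign}(m^{t,l}_{\mathbf i})\Big).$$
We take $P$ odd. The agents' noises are independent and have the same law.

## 3. Convergence Analysis

**Assumption 3.1** (Objective). The function $f$ is bounded below, and $\nabla f$ is Lipschitz and bounded.

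**Assumption 3.2** (Noise). The vectors $\zeta^t$ are i.i.d. with $\mathbb E\|\zeta\|^2\le\sigma^2$. Each element is symmetric and unimodal about zero, with $\mathbb E\zeta_j^4\le12(\mathbb E\zeta_j^2)^2$. Different elements may be dependent.

Every centered Gaussian law of total variance at most $\sigma^2$ qualifies. The number 12 only affects constants.

The *floor* of a method is the supremum, over admissible objectives, noises and starting points, of
$$\limsup_{T\to\infty}\ \mathbb E\min_{t\le T}\|\nabla f(x^t)\|,\qquad \eta_t\equiv T^{-1/2}.$$
The *Gaussian floor* restricts this supremum to Gaussian noise.

Our lower bounds establish a stronger failure. A method *climbs at level $b>0$* if there are an admissible convex $f$, an admissible Gaussian noise and a starting point for which the event
$$\|\nabla f(x^t)\|=b\ \text{ for all }t,\qquad f(x^t)\to\infty$$
has probability tending to one as $\eta_1\to0$. This must hold uniformly over nonincreasing schedules with $\sum_t\eta_t=\infty$. The Gaussian floor is then at least $b$.

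**Theorem 3.3** (Floor of a partition). *Define*
$$\mathcal R=\begin{cases}\sigma\sqrt\delta\,(d-1)^{1/6},&N=1,\\[2pt] \sigma\sqrt\delta\,(d-N)^{1/4}+\sigma\delta\,(d-N)^{1/2},&N\ge2.\end{cases}$$

*(a) Under Assumptions 3.1–3.2, BAS with $\eta_t\equiv T^{-1/2}$ satisfies*
$$\mathbb E\min_{t\le T}\|\nabla f(x^t)\|\le500\,\mathcal R+O\big(T^{-1/4}\sqrt{\log T}\big).$$

*(b) Suppose that $1-\beta_2\le\delta/2$ and $\epsilon\le\sigma/\sqrt d$. For every partition with $N<d$, BAS climbs at a level of at least $c\,\mathcal R$.*

The momentum condition includes $(0.9,0.999)$ and the pair $(0.9,0.95)$ used by Zhou et al.

**Theorem 3.4** (Voting threshold). *Suppose that $1-\beta_2\le\delta/2$.*

*(a) If $P\ge C\,d_{\max}^{1/3}$, then under Assumption 3.1 and centered Gaussian noise, BAS-MV with $\eta_t\equiv T^{-1/2}$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|=O\big(T^{-1/4}\sqrt{\log T}\big).$$

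*(b) If $P\le c\,d_{\max}^{1/3}$, then BAS-MV climbs at a level of at least $\tau$.*

**Corollary 3.5.** *Let $N<d$. In the setting of Theorem 3.4(a), BAS-MV has Gaussian floor zero, whereas BAS applied to the exact average of the same $P$ gradients has a positive Gaussian floor.*

*Remark 3.6.* The order of the floor depends on the partition only through $N$. Splitting a single block in two raises it from $d^{1/6}$ to $d^{1/2}$, because the ascent of one block can then offset the descent of another that carries a much larger gradient. Unlike the neighborhood in Zhou et al.'s Theorem 3.4, which allows more general noise, $\mathcal R$ involves neither $1/\epsilon$ nor the gradient bound.

## 4. Ablation and Analysis

**Changing the Norm.** Zhou et al. compare the Frobenius, spectral and nuclear norms experimentally. None of them avoids climbing.

**Proposition 4.1.** *On one block, use a norm $\nu$ in place of $\|\cdot\|$ in both $v$ and $\alpha$. If $\nu$ is not a multiple of $\|\cdot\|_1$, the method climbs at some positive level. This holds for all $0\le\beta_1\le\beta_2<1$ and all $\epsilon,\sigma>0$.*

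**A Scale Without a Floor.** Replace $v_{\mathbf i}$ and $\alpha_{\mathbf i}$ by
$$S^t_{\mathbf i}=\beta_2S^{t-1}_{\mathbf i}+\beta_1(1-\beta_2)\|g^t_{\mathbf i}-m^{t-1}_{\mathbf i}\|^2,\qquad \alpha^t_{\mathbf i}=\frac{\|m^t_{\mathbf i}\|_1}{\sqrt{\|m^t_{\mathbf i}\|_1^2+d_{\mathbf i}S^t_{\mathbf i}}+\epsilon},\tag{1}$$
with $S^0=0$. This still stores one scalar per block. For singleton blocks and $\beta_1=\beta_2$ it is exactly Adam, by the identity $v=m^2+S$ of Orvieto & Gower (2025).

**Proposition 4.2.** *With the scale (1), the Gaussian floor is zero for every partition.*

## 5. Conclusion and Future Work

The interpolation between Adam and Signum has a bias under Gaussian noise that neither method has. We found its order for every partition, and the order of the number of voters needed to remove it.

**Limitations and Future Work.** The lower bounds are worst-case statements that use strongly correlated noise. Their constants are far from optimized, so they give no numerical threshold for a particular network. We report no experiments. For $\beta_1=\beta_2$ we prove that the floor is positive and bound it above, but do not determine its order. We also leave open state-dependent noise, and whether the centering in (1) is necessary.

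# A. Related Works

## A.1. Symmetric Noise

Bernstein et al. (2018; 2019) use symmetric unimodal noise to analyze **SignSGD** and **majority vote**. Our bound (4) is a version of their estimate of the probability of a correct sign. Armacki et al. (2024), building on Polyak and Tsypkin, prove convergence of **nonlinear SGD** under symmetric noise for element-wise maps and for radial maps. Remark 2.1 and Proposition 4.2 use the symmetrization argument from this line of work. BAS multiplies an element-wise map by a radial factor, and our results show that such products can fail.

Dereich et al. (2025) show that **Adam** converges on a class of quadratic problems exactly when the data are symmetric. The zero floors of Adam and Signum in Table 1 are therefore expected. Our contribution concerns the other rows.

## A.2. Counterexamples and Techniques

The counterexamples of Reddi et al. (2018) and Karimireddy et al. (2019) use non-Gaussian noise or nonsmooth losses. We borrow their idea of exhibiting ascent on a linear slope. The frozen process is a standard averaging device, and its mean update is the analogue of the Adam vector field of Dereich & Jentzen (2024). The $\ell_1$-scaled sign is classical as steepest descent in the maximum norm (Balles et al., 2020). Our formula for the mean vote is an instance of the Margulis–Russo formula.

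# B. Convergence Proof

## B.1. Conventions

Let $w_r=(1-\beta_1)\beta_1^r$ and $u_r=(1-\beta_2)\beta_2^r$ for $r\ge0$. In statements about one block, $k$ is its size, $\mu$ is its gradient, $\sigma^2$ is its actual total noise variance, and $\tau=\sigma\sqrt\delta$. Its frozen process is
$$G_r=\mu+\zeta_r,\quad Z=\sum_rw_r\zeta_r,\quad M=\mu+Z,\quad V=\sum_ru_r\|G_r\|^2,\quad \alpha=\frac{\|M\|}{\sqrt V+\epsilon}.$$
Put $b=\|\mu\|$, $s=\sqrt{b^2+\sigma^2}=\sqrt{\mathbb EV}$ and $D=s+\epsilon$. Since $\sum w_r^2=\delta/(1+\beta_1)$, we have $\tau^2/2\le\mathbb E\|Z\|^2\le\tau^2$. Also,
$$\alpha\le\sqrt{\delta/(1-\beta_2)},\qquad D\alpha=\|M\|+\alpha(s-\sqrt V).\tag{2}$$
The inequality is Zhou et al.'s Lemma C.4. It follows from convexity and $w_r/u_r\le\delta/(1-\beta_2)$, so it also holds for the actual iterates and for any norm.

We use two classical facts (Dharmadhikari & Joag-Dev, 1988, Chapter 1).

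- Symmetric unimodal laws are closed under convolution and weak limits.
- Each such law is that of $R\Upsilon$, where $R\ge0$ and $\Upsilon$ is independent and uniform on $[-1,1]$ (Khinchine's theorem).

Thus $Z_j$ is symmetric and unimodal, and its density at $y\ne0$ is at most $1/(2|y|)$. Considering $|\mu_j|\le2\Delta$ and $|\mu_j|>2\Delta$ separately gives
$$|\mu_j|\Pr(|M_j|\le\Delta)\le2\Delta.\tag{3}$$

Let $\tau_j^2=\mathbb EZ_j^2$. For $\mu_j\neq0$, Khinchine's representation and Jensen's inequality give
$$q_j:=\Pr(|Z_j|<|\mu_j|)\ge\mathbb E\frac{|\mu_j|}{|\mu_j|+R}\ge\frac{|\mu_j|}{|\mu_j|+2\tau_j}.\tag{4}$$
Using $\tau_j\le\tau$ for the first bound below, and Cauchy–Schwarz with $\sum\tau_j\le\sqrt k\tau$ for the second, we obtain for $\mu\neq0$
$$A:=\mathbb E\langle\mu,\mathrm{Sign}\,M\rangle=\sum_j|\mu_j|q_j\ge\max\Big\{\frac{b^2}{b+2\tau},\ \frac{\|\mu\|_1^2}{\|\mu\|_1+2\sqrt k\,\tau}\Big\}.\tag{5}$$

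## B.2. The Floor of a Partition

*Proof of Theorem 3.3.* We use Lemmas B.1–B.7, proved below. Write $n=d-N$, and let $\sigma_{\mathbf i}^2$ be the noise variance of block $\mathbf i$.

**(a)** Sum (7) over the blocks. We have $D_{\mathbf i}\le\|\mu\|+\sigma+\epsilon$, $\sigma_{\mathbf i}/D_{\mathbf i}\le\sigma/(\sigma+\epsilon)$ and $\sum_{\mathbf i}\sqrt{d_{\mathbf i}-1}\,\sigma_{\mathbf i}\le\sqrt n\,\sigma$. Hence
$$\Psi(\mu)\ge\frac{\|\mu\|^2}{5(\|\mu\|+\sigma+\epsilon)}-\frac{100\,\delta\sqrt n\,\sigma^2}{\sigma+\epsilon}.$$
The first term is convex in $\|\mu\|$. Let $\bar b=T^{-1}\sum_t\mathbb E\|\nabla f(x^t)\|$. Lemma B.1 with $\omega=\infty$ gives
$$\frac{\bar b^2}{\bar b+\sigma+\epsilon}\le y:=\frac{500\,\delta\sqrt n\,\sigma^2}{\sigma+\epsilon}+O\Big(\frac{\log T}{\sqrt T}\Big).$$
Thus $\bar b\le y+\sqrt{y(\sigma+\epsilon)}$, which settles $N\ge2$ and $d=1$. The same argument with (5) gives Signum's zero floor.

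For $N=1$ and $d\ge2$, let $\omega$ be the first time that $\|\nabla f(x^t)\|<10d^{1/6}\tau$. By Lemma B.5, $\Psi$ is bounded below by a positive constant before time $\omega$. Lemma B.1 then gives $\Pr(\omega>T)=O(\log T/\sqrt T)$. The claim follows because the gradient is bounded.

**(b)** By Lemma B.2, it suffices to find Gaussian noise and a vector $\mu$ with $\Psi(\mu)<0$ and $\|\mu\|\ge c\mathcal R$. For $N=1$ this is Lemma B.7(ii).

For $N\ge2$, reserve a smallest block. The other blocks satisfy $n':=\sum(d_{\mathbf i}-1)\ge n/2$. Give each of them variance $\sigma_{\mathbf i}^2=\sigma^2(d_{\mathbf i}-1)/(2n')$. Among these, give the singletons zero gradient, and use Lemma B.7(i) on the rest, where $\epsilon\le\sqrt2\,\sigma_{\mathbf i}$. With $\kappa=\sqrt\delta\,n^{1/4}$, their total descent rate is at most
$$-c\,\delta\sum\sqrt{d_{\mathbf i}-1}\,\sigma_{\mathbf i}\le-c_1\sigma\kappa^2$$
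for an absolute $c_1>0$.

In the reserved block, give one element Gaussian noise of variance $\sigma^2/2$ and gradient $b=\gamma\sigma\kappa(1+\kappa)=\gamma\mathcal R$, where $0<\gamma\le1$. Its other elements get zero gradient and noise. By Lemma B.3, its descent rate is at most
$$\frac{b(b+5\tau)}{\sqrt{b^2+\sigma^2/2}}\le20\gamma\sigma\kappa^2 .$$
For $\kappa\le1$ this uses $b\le2\gamma\sigma\kappa$ and $\tau\le\sigma\kappa$. For $\kappa\ge1$ the left side is at most $8b$. Any $\gamma<c_1/20$ makes the total negative. ∎

**Lemma B.1** (Averaging). *Under Assumptions 3.1–3.2, run BAS, BAS-MV, Signum or (1) with $\eta=T^{-1/2}$. For every stopping time $\omega$ of $(x^t)$,*
$$\frac1T\sum_{t=1}^T\mathbb E\big[\mathbf 1\{t<\omega\}\,\Psi(\nabla f(x^t))\big]\le O\Big(\frac{\log T}{\sqrt T}\Big).$$

*Proof.* Let $W=4+\lceil4\log T/(1-\beta_2)\rceil$. Fix $t$ and put $\mu=\nabla f(x^t)$. Build a frozen process using $\zeta_r=\zeta^{t+W-r}$ for $r<W$ and fresh copies for $r\ge W$. This noise is independent of $x^1,\dots,x^t$, so $\langle\mu,U\rangle$ has conditional mean $\Psi(\mu)$.

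Set gradients at nonpositive times to zero. Updates are bounded, so $\|g^{t+W-r}-G_r\|=O(\eta W)$ for $r<W$. For $r\ge W$ this difference is $O(1)$ in $L^2$. By the triangle inequality in weighted sequence spaces, $m$, $\sqrt v$ and $\sqrt S$ at time $t+W$ differ from their frozen versions by at most $O(\eta W)+\mathcal E$, where
$$\|\mathcal E\|_{L^2}=O(\beta_2^{W/4})=O(1/T).$$
For $\sqrt S$, split its sum at lag $W/2$ and apply the momentum estimate to each recent term.

Outside an event of probability $O(1/T)$, all these differences are therefore at most a deterministic $\Delta=O(\log T/\sqrt T)$. The scales then differ by $O(\Delta)$, since they are bounded and $\epsilon>0$. The signs in element $j$ agree unless $|M_j|\le\Delta$ for some agent. By (3),
$$\mathbb E\big|\langle\nabla f(x^{t+W}),U^{t+W}\rangle-\langle\mu,U\rangle\big|=O(\Delta).$$

Finally, smoothness gives $\eta\langle\nabla f(x^l),U^l\rangle\le f(x^l)-f(x^{l+1})+O(\eta^2)$. Sum this over $l=t+W$ with $t\le T$ and $t<\omega$. The sum telescopes pathwise, and $f(x^{W+1})-\inf f=O(1)$. Take expectations and divide by $\eta T$. ∎

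**Lemma B.2** (Ascent). *Consider BAS with any block norms, or BAS-MV. If $\Psi(\mu)<0$ for some admissible Gaussian noise, the method climbs at level $\|\mu\|$.*

*Proof.* Write $\Psi(\mu)=-2c_0$. First run the method on the linear function $\langle\mu,x\rangle$. The variables $Y_t=\langle\mu,U^t\rangle$ do not depend on the step sizes.

Extend the noise to negative times to obtain stationary moments $M^t,V^t$. Then $m^t-M^t=-\beta_1^tM^0$ and $v^t-V^t=-\beta_2^tV^0$, so the difference of the scales tends to zero. For $\mu_j\ne0$, apply (3) with $\Delta=\beta_1^{t/2}$. By Borel–Cantelli, the signs of $m_j^t$ and $M_j^t$ eventually agree. The ergodic theorem now gives $t^{-1}\sum_{l\le t}Y_l\to-2c_0$ almost surely. Hence
$$K=\sup_{t\ge0}\sum_{l\le t}(Y_l+c_0)<\infty\quad\text{almost surely}.$$

Start from $\langle\mu,x^1\rangle=2$. For nonincreasing steps, summation by parts gives
$$\langle\mu,x^{t+1}\rangle\ge2-\eta_1K+c_0\sum_{l\le t}\eta_l.$$
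Now take $f(x)=H(\langle\mu,x\rangle)$, where $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise. On the event $\eta_1K\le1$, the run on $f$ coincides with the linear run. ∎

The covariance can always be taken nonsingular. Indeed, $\Psi(\mu)$ is continuous in the covariance by bounded convergence, since $M_j\neq0$ almost surely whenever $\mu_j\ne0$.

**Lemma B.3** (Concentration of the scale). *On one block,*
$$\|\sqrt V-s\|_{L^2}\le4\sigma\sqrt{1-\beta_2}\le4\tau,\qquad\|D\alpha-b\|_{L^2}\le5\tau.$$
*If the noise is Gaussian and $\beta_2\ge1/2$, then also*
$$\mathbb E(\sqrt V+\epsilon)^{-2}\le14(\sigma+\epsilon)^{-2}.\tag{6}$$

*Proof.* We may assume $\sigma>0$. The standard deviation of $\|G_r\|^2$ is at most $2b\sigma+\sqrt{12}\,\sigma^2\le4\sigma s$. The first bound follows from $\sum u_r^2\le1-\beta_2$ and $|\sqrt V-s|\le|V-s^2|/s$. The second then follows from (2).

For (6), diagonalize the covariance and group the lags in threes. This bounds $V$ below by a weighted sum of noncentral $\chi^2_3$ variables, with total weight
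$$\sigma^2\sum_lu_{3l+2}=\frac{\sigma^2\beta_2^2}{1+\beta_2+\beta_2^2}\ge\frac{\sigma^2}7.$$
Each variable stochastically dominates a central $\chi_3^2$, whose reciprocal has mean one. Jensen's inequality gives $\mathbb EV^{-1}\le7/\sigma^2$. Combine this with the trivial bound $\epsilon^{-2}$. ∎

**Lemma B.4** (Scalar drift). *Let $\xi_r$ be i.i.d., symmetric and unimodal, with variance $\sigma^2$. For $p,\gamma\ge0$,*
$$\mathbb E\frac{\sum_rw_r(p+\xi_r)}{\sqrt{\gamma+\sum_ru_r(p+\xi_r)^2}+\epsilon}\ge\frac{p}{2\big(\sqrt{\gamma+p^2+3\sigma^2}+\epsilon\big)}.$$

*Proof.* Fix $r$ and write $\xi_r=R\Upsilon$, so that $\mathbb ER^2=3\sigma^2$. Condition on $R$ and on the other variables. The $r$th term is $w_r\phi(p+\xi_r)$, where
$$\phi(y)=\frac{y}{\sqrt{\gamma'+u_ry^2}+\epsilon},\qquad\gamma'=\gamma+\sum_{l\ne r}u_l(p+\xi_l)^2.$$
This function is odd and increasing. With $R'=\max(p,R)$, its conditional mean is
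$$\frac1{2R}\int_{|p-R|}^{p+R}\phi\ \ge\ \frac{\min(p,R)}{2R}\phi(R')=\frac{p}{2\big(\sqrt{\gamma'+u_rR'^2}+\epsilon\big)}.$$
The final lower bound also holds when $R=0$. Since $\mathbb E(\gamma'+u_rR'^2)\le\gamma+p^2+3\sigma^2$, Jensen's inequality and summation over $r$ finish the proof. ∎

**Lemma B.5** (Lower bounds on descent). *On one block,*
$$D\Psi\ge b^2/5-100\sqrt{k-1}\,\tau^2.\tag{7}$$
*If $b\ge10k^{1/6}\tau$, then $D\Psi\ge3b^2/20$.*

*Proof.* For $k=1$, Lemma B.4 gives $D\Psi\ge b^2/4$. Let $k\ge2$ and $b>0$. Lemma B.3 gives
$$D\Psi\ge bA-5\tau\|\mu\|_1.$$
If $b<10\tau$, this is at least $-50\sqrt k\,\tau^2\ge b^2/5-70\sqrt k\,\tau^2$, which implies (7).

If $b\ge10\tau$, then (5) gives $A\ge5b/6$ and $\|\mu\|_1\le A+(2\sqrt k\,\tau A)^{1/2}$. By the AM–GM inequality,
$$D\Psi\ge\frac{bA}2-5\tau(2\sqrt k\,\tau A)^{1/2}\ge\frac{bA}4-\frac{50\sqrt k\,\tau^3}b\ge\frac{b^2}5-\frac{50\sqrt k\,\tau^3}b.$$
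Both claims follow. ∎

**Lemma B.6** (One element controls the scale). *Suppose that $1-\beta_2\le\delta/2$ and $k\ge2$. Let $e_1$ be the first unit vector and $e=(0,1,\dots,1)/\sqrt{k-1}$. Set*
$$\mu=Be_1+\theta e,\qquad\zeta=\xi a,\qquad a=(e-e_1)/\sqrt2,\qquad\xi\sim\mathcal N(0,\sigma^2),$$
*where $B\ge10^4\tau$ and $0<\theta\le\tau^2/(100B)$. Then for every $j\ge2$,*
$$\mathbb E[D\alpha]\le2B,\qquad q_j\le2\theta/\tau,\qquad\mathbb E[D\alpha\,\mathrm{Sign}\,M_j]\le-\tau/25.$$

*Proof.* We have $B\le b\le1.01B$, so Lemma B.3 gives the first claim. By (2),
$$D\alpha=b+\frac{\langle\mu,Z\rangle}b-\frac{b(V-s^2)}{2sD}+\mathcal E,$$
where
$$\mathcal E=\Big(\|M\|-b-\frac{\langle\mu,Z\rangle}b\Big)+\Big(\alpha-\frac bD\Big)(s-\sqrt V)+\frac{b(s-\sqrt V)^2}{2sD}.$$
The first bracket lies in $[0,\|Z\|^2/(2b)]$. Lemma B.3 bounds the other two terms, giving
$$\mathbb E|\mathcal E|\le(\tfrac12+20+8)\tau^2/b\le0.003\tau.$$

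Put $z=\sum w_r\xi_r$ and $y=\sum u_r\xi_r$. Then $Z=za$ and $V=b^2+2\langle\mu,a\rangle y+\sum u_r\xi_r^2$. Gaussian regression gives $\mathbb E[y\mid z]=\rho z$, where
$$\rho=\frac{\sum u_rw_r}{\sum w_r^2}=1-\frac{\beta_2-\beta_1}{1-\beta_1\beta_2}\le\frac23.$$
Terms that are even in the noise are uncorrelated with $\mathrm{Sign}\,z$. Since $\langle\mu,a\rangle/b\le-1/2$, $b^2\le sD$ and $\mathbb E|z|\ge\tau/2$,
$$\mathbb E[D\alpha\,\mathrm{Sign}\,z]\le\frac{\langle\mu,a\rangle}b\Big(1-\frac{\rho b^2}{sD}\Big)\mathbb E|z|+0.003\tau\le-0.08\tau.$$

Almost surely, $\mathrm{Sign}\,M_j=\mathrm{Sign}\,z+2\cdot\mathbf 1_J$, where $J=\{-\sqrt2\theta<z<0\}$. The density of $z$ is at most $1/(\sqrt\pi\tau)$, so
$$q_j/2=\Pr(J)\le\theta/\tau\le\tau/(100B)\le10^{-6}.$$
Finally, Lemma B.3 gives $2\,\mathbb E[D\alpha\mathbf 1_J]\le2b\Pr(J)+10\tau\sqrt{\Pr(J)}\le0.031\tau$. ∎

**Lemma B.7** (Ascent in one block). *Suppose that $1-\beta_2\le\delta/2$ and $k\ge2$. Each of the following holds for some $\mu$ and some Gaussian noise of total variance $\sigma^2$:*

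*(i) $\Psi(\mu)\le-c\sqrt k\,\tau^2/(\sigma+\epsilon)$;*

*(ii) $\Psi(\mu)<0$ and $\|\mu\|\ge ck^{1/6}\tau$.*

*Proof.* **Large blocks.** Take $\theta=\tau^2/(100B)$ in Lemma B.6. If $10^4\tau\le B\le(k-1)^{1/6}\tau/25$, then
$$D\Psi\le2B^2-\frac{\sqrt{k-1}\,\tau^3}{2500B}\le-\frac{\sqrt{k-1}\,\tau^3}{5000B}.$$
This range of $B$ is nonempty for all $k\ge k_0$, where $k_0$ is absolute. The smallest $B$ gives (i), because then $D\le C(\sigma+\epsilon)$. The largest gives (ii).

**Small blocks.** For $k<k_0$ it suffices to treat $k=2$ and pad with zeros. Let $a=(3,4)/5$ and $a^\perp=(-4,3)/5$. For $0<p\le\tau/13$, set
$$\zeta=\xi a,\qquad\xi\sim\mathcal N(0,\sigma^2),\qquad\mu=p(-9,8)=pa+12pa^\perp .$$
With $X=\sum w_r(p+\xi_r)$, we have $M=Xa+12pa^\perp$ and $V=144p^2+\sum u_r(p+\xi_r)^2$. Write
$$\|M\|\langle\mu,\mathrm{Sign}\,M\rangle=-pX+\mathcal E .$$
If $|X|>16p$, both elements of $M$ have the sign of $X$, and $|\mathcal E|\le72p^3/|X|$. Otherwise $|\mathcal E|\le356p^2$. The density of $X$ is at most $1/\tau$, so $\mathbb E\mathcal E^2\le Cp^5/\tau$.

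Apply Lemma B.4 to the main term, and Cauchy–Schwarz with (6) to the remainder. This gives
$$\Psi(\mu)\le-\frac{p^2}{4(\sigma+\epsilon)}\Big(1-C\sqrt{p/\tau}\Big).$$
Taking $p$ to be a small absolute multiple of $\tau$ proves both claims. ∎

## B.3. The Voting Threshold

*Proof of Theorem 3.4.* Work on one block, with $M$ and $\alpha$ belonging to the first agent. After reflecting coordinates, assume $\mu_j\ge0$. Sums run over $\mu_j>0$. For these elements, each vote is $\pm1$ with mean $q_j$.

If votes have mean $q$, the other $P-1$ agents tie with probability
$$\pi(q)=\pi_0(1-q^2)^{(P-1)/2},\qquad\pi_0=2^{1-P}\binom{P-1}{(P-1)/2}\in\big[(2P)^{-1/2},P^{-1/2}\big].$$
The mean majority is multilinear in the agents' mean votes, and each partial derivative is a tie probability. It therefore equals $PI(q)$, where $I(q)=\int_0^q\pi$. Given the first agent's noise, the mean majority in element $j$ is $PI(q_j)+\pi(q_j)(\mathrm{Sign}\,M_j-q_j)$.

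By exchangeability, the averaged scale can be replaced by $\alpha$ inside the expectation. With $\bar\alpha=\mathbb E\alpha$, we obtain
$$\Psi=\sum_j\mu_j\Big[\bar\alpha\big(PI(q_j)-q_j\pi(q_j)\big)+\pi(q_j)\,\mathbb E[\alpha\,\mathrm{Sign}\,M_j]\Big].\tag{8}$$

**(a)** We show that $\Psi\ge cb^2/D$. This is immediate if $b=0$ or $\sigma=0$, so assume both are positive.

*The mean scale.* Gaussian vectors satisfy $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. By the Paley–Zygmund inequality and symmetry, the event $\{\|Z\|\ge\tau/2,\ \langle\mu,Z\rangle\ge0\}$ has probability at least $1/24$. On it, $\|M\|\ge(b+\tau)/3$. Cauchy–Schwarz gives
$$\bar\alpha\ge\frac{(\mathbb E\|M\|^{1/2})^2}{\mathbb E(\sqrt V+\epsilon)}\ge\frac{c(b+\tau)}D.\tag{9}$$

*The correlation with a vote.* For every integrable $\alpha'$ that is even in the noise,
$$\mathbb E[\alpha\,\mathrm{Sign}\,M_j]\ge\mathbb E[\alpha\,\mathrm{Sign}\,Z_j]\ge-\mathbb E|\alpha-\alpha'|.$$
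The choice $\alpha'=b/D$ bounds the last expectation by $5\tau/D$. If $b\le\tau$, choose instead $\alpha'=\|Z\|/(\sqrt{V_0}+\epsilon)$, where $V_0=\sum u_r\|\zeta_r\|^2$. Since $|\sqrt V-\sqrt{V_0}|\le b$,
$$|\alpha-\alpha'|\le\frac{b(1+\alpha)}{\sqrt{V_0}+\epsilon}.$$
Lemma B.3 gives $\|\alpha\|_{L^2}\le6$. Together with (6) and $D\le\sqrt2(\sigma+\epsilon)$, this yields $\mathbb E|\alpha-\alpha'|\le Cb/D$. Combining both choices with (9),
$$\mathbb E[\alpha\,\mathrm{Sign}\,M_j]\ge-\lambda\bar\alpha,\qquad\lambda=C_1\frac{\min(b,\tau)}{b+\tau},$$
for an absolute $C_1$. We may assume $P\ge\max(3,6C_1)$.

*Summing over elements.* Since $\pi$ is nonincreasing, $I(q)\ge q\pi(q)$. Since $PI$ is concave with $PI(0)=0$ and $PI(1)=1$, we also have $PI(q)\ge q$. Thus
$$PI(q)-q\pi(q)\ge\tfrac23PI(q)\ge\tfrac13q+\tfrac13Pq\,\pi(q).$$
Substituting into (8),
$$\frac\Psi{\bar\alpha}\ge\frac A3+\sum_j\mu_j\pi(q_j)\Big(\frac{Pq_j}3-\lambda\Big).$$
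A summand is negative only if $q_j<3\lambda/P\le1/2$. In that case, (4) gives $\mu_j\le4q_j\tau_j\le12\lambda\tau_j/P$. By (5),
$$\frac\Psi{\bar\alpha}\ge\frac{b^2}{3(b+2\tau)}-\frac{12\lambda^2\sqrt k\,\tau}{P^{3/2}}\ge\frac{b^2}{b+\tau}\Big(\frac16-\frac{12C_1^2\sqrt k}{P^{3/2}}\Big).$$
For $P\ge Ck^{1/3}$, (9) now gives $\Psi\ge cb^2/D$. Sum over blocks, then apply Lemma B.1 and convexity as in Theorem 3.3(a).

**(b)** On a largest block, use Lemma B.6 with $B=10^4\tau$ and $\theta=\tau^2/(400BP)$. Give the other blocks zero gradient and noise.

For $j\ge2$ we have $q_j\le\tau/(200BP)$. Hence $\pi(q_j)\ge\pi_0/2$ and $PI(q_j)\le\pi_0\tau/(200B)$. After multiplication by $D$, the bracket in (8) is at most
$$2B\cdot\frac{\pi_0\tau}{200B}-\frac{\pi_0}2\cdot\frac\tau{25}=-\frac{\pi_0\tau}{100}.$$
The first element contributes at most $2B^2$ to $D\Psi$. Therefore
$$D\Psi\le2B^2-\frac{\theta\sqrt{k-1}\,\pi_0\tau}{100}\le\tau^2\Big(2\cdot10^8-\frac{c\sqrt{k-1}}{P^{3/2}}\Big).$$
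This is negative when $P$ is at most a small absolute multiple of $k^{1/3}$. Apply Lemma B.2. ∎

*Proof of Corollary 3.5.* Exact averaging gives BAS with $\sigma$ replaced by $\sigma/\sqrt P$. Apply Proposition 4.1 to the Euclidean norm on a block of size at least two. ∎

## B.4. The Choice of Norm

*Proof of Proposition 4.1.* Give all other blocks zero gradient and noise. The hypothesis forces $k\ge2$.

Suppose that $\nabla\nu(a)$ were parallel to $\mathrm{Sign}\,a$ for almost every $a$. Euler's identity would give $\nabla\nu(a)=\nu(a)\,\mathrm{Sign}(a)/\|a\|_1$. The locally Lipschitz function $\nu/\|\cdot\|_1$ would then have zero gradient almost everywhere on the connected set $\mathbb R^k\setminus\{0\}$. It would be constant, a contradiction.

So there is a differentiability point $a$, with no zero element and $\nu(a)=1$, at which the two vectors are independent. Choose $\mu$ with
$$\langle\nabla\nu(a),\mu\rangle=1,\qquad\langle\mathrm{Sign}\,a,\mu\rangle=-1.$$
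Use gradient $p\mu$ and noise $\xi a$, where $\xi\sim\mathcal N(0,\sigma^2/\|a\|^2)$. For each $y\ne0$, as $p\downarrow0$,
$$\nu(ya+p\mu)=|y+p|+o(p),$$
$$\nu(ya+p\mu)\,\mathrm{Sign}(ya+p\mu)=(y+p)\,\mathrm{Sign}\,a+o(p).$$
Both remainders are bounded by a constant times $p$, uniformly in $y$. For the second, note that the signs equal $\mathrm{Sign}(y+p)\,\mathrm{Sign}\,a$ unless $|y|$ is itself at most a constant times $p$.

Apply the first expansion to each term of $V$ and the second to $M$. Since $\epsilon>0$, dominated convergence gives
$$\Psi(p\mu)=-p\,\mathbb E\frac{\sum w_r(p+\xi_r)}{\sqrt{\sum u_r(p+\xi_r)^2}+\epsilon}+o(p^2).$$
By Lemma B.4, this is negative for small $p$. Apply Lemma B.2. ∎

*Proof of Proposition 4.2.* On each block, the frozen value of $S$ does not depend on $\mu$ and is even in the noise. The function $h(y)=y/(\sqrt{y^2+kS}+\epsilon)$ is increasing. Put $M^\pm=Z\pm\mu$, $\ell_\pm=\|M^\pm\|_1$ and $h_\pm=h(\ell_\pm)$. By symmetry of the noise,
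$$4\Psi=\mathbb E\big\langle M^+-M^-,\ h_+\mathrm{Sign}\,M^+-h_-\mathrm{Sign}\,M^-\big\rangle.$$
The inner product equals
$$(h_+-h_-)(\ell_+-\ell_-)+h_+\big(\ell_--\langle M^-,\mathrm{Sign}\,M^+\rangle\big)+h_-\big(\ell_+-\langle M^+,\mathrm{Sign}\,M^-\rangle\big),$$
and all three terms are nonnegative.

If $\mu_j\neq0$ and $|Z_j|\le|\mu_j|/2$, then $M_j^+$ and $M_j^-$ have opposite signs and magnitudes at least $|\mu_j|/2$. Their magnitudes sum to $2|\mu_j|$, so the last two terms total at least $4|\mu_j|\,h(|\mu_j|/2)$. Thus, for every $j$,
$$\Psi\ge\psi_j(|\mu_j|),\qquad\psi_j(y)=y\,\mathbb E\big[h(y/2)\,\mathbf 1\{|Z_j|\le y/2\}\big].$$
Each $\psi_j$ is nondecreasing, and positive for $y>0$. Every block has nonnegative descent rate, so the total rate satisfies $\inf_{\|\mu\|\ge r}\Psi(\mu)>0$ for each $r>0$.

Let $\omega$ be the first time that $\|\nabla f(x^t)\|<r$. Lemma B.1 gives $\Pr(\omega>T)\to0$. Since the gradient is bounded and $r$ is arbitrary, the Gaussian floor is zero. ∎
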